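# The Price of Adaptive Initial States in Reinforcement Learning: A Fourth-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider episodic Markov decision processes with $S$ states, $A$ actions and horizon $H$, played for $T=KH$ steps from initial states chosen by an adversary. Zhang, Zhou and Ji (2020) obtained $\tilde O(\sqrt{H^2SAT})$ regret when the adversary cannot see the trajectories. We determine how far this bound can be improved when the adversary can secretly learn $B$ bits about them. For $S\le A^{\lfloor H/4\rfloor}$ and polynomially large $T$, the minimax regret is
$$\Theta\big(\sqrt{H^2SAT}\cdot\min\{B+1,\log^2S\}^{1/4}\big),$$
with no hidden logarithms. The price of $B$ bits is thus $B^{1/4}$, whereas a union bound charges $\sqrt B$. For an adversary who sees everything, the minimax regret is $\Theta(\sqrt{H^2SAT\min\{\log S,H\log A\}})$, with no relation assumed among $S$, $A$ and $H$.

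## 1 Introduction

In episodic reinforcement learning (RL), an agent interacts with an unknown Markov decision process (MDP) for $K$ episodes and tries to earn nearly as much as an optimal policy. The agent does not decide where an episode starts. It is common to leave this choice to an adversary.

There are two standard kinds of adversary. An *oblivious* one fixes all initial states in advance. An *adaptive* one watches the trajectories, like a teacher who keeps assigning the tasks that a student has not mastered. Zhang, Zhou and Ji (2020) prove that their algorithm UCB-Advantage has regret $\tilde O(\sqrt{H^2SAT})$ against the first kind. In a footnote they single out the second kind and leave it untreated.

Their bound matches the $\Omega(\sqrt{H^2SAT})$ lower bound (Jin et al., 2018; Domingues et al., 2021) up to logarithms, so only logarithms can be removed from its leading term. Zamir et al. (2026) recently removed all of them, in expectation, for i.i.d. initial states. At this precision the choice of adversary may matter, which leads to the following question.

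**Question 1.** *What is the optimal regret when the adversary can learn about the trajectories, and how does it depend on how much the adversary learns?*

We answer Question 1 up to universal constants.

### 1.1 Our Results

A *$B$-bit adversary* may ask $B$ yes/no questions in total about the trajectories so far. The agent sees neither the questions nor their timing. Thus $B=0$ is the oblivious model and $B=\infty$ is the adaptive one. Let $\mathcal R_B(T)$ be the minimax expected regret against $B$-bit adversaries.

Throughout, $S,H\ge4$ and $A\ge2$. We put $\iota=10\log(SAT)$ and $\Gamma=\min\{S,A^H\}$, and call $K$ *large* if $K\ge S^3AH^3\iota^{13}$.

**Main Theorem.**

**Theorem 1.** *Suppose that $S\le A^{\lfloor H/4\rfloor}$ and $K$ is large. For every $B\in\{0,1,\dots,\infty\}$,*
$$\mathcal R_B(T)=\Theta\Big(\sqrt{H^2SAT}\cdot\min\{B+1,\ \log^2S\}^{1/4}\Big).$$

The lower bound rests on the observation that *choosing initial states adaptively can imitate a change of the MDP*. We plant many good actions before play begins. By rejection sampling, the adversary selects good actions whose past samples look ordinary, and then picks an initial state from which they are needed. The agent has to search again from scratch. Doing this $J$ times takes about $J^2$ bits and multiplies the regret by $\sqrt J$.

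The upper bound comes from a new algorithm, UCB-Clone. It keeps several independently trained copies of each action and adds untrained copies on a fixed schedule. The initial copies make it expensive for the adversary to find an underestimated action. The later copies make each such discovery short-lived. The two effects multiply, which gives the fourth root.

**Implications.** For the adaptive adversary we obtain the rate without the condition on $S$.

**Theorem 2.** *If $K$ is large, then $\mathcal R_\infty(T)=\Theta\big(\sqrt{H^2SAT\log\Gamma}\big)$.*

The lower bound holds with probability at least $1/256$ and only needs $K\ge SAH\log S$. The analysis of UCB-Advantage has leading term $\sqrt{H^2SAT\log T}$ at any fixed confidence level. So whenever $\log T=O(\log\Gamma)$, no algorithm can improve on that term by more than a constant factor against an adaptive adversary.

We can also count looks instead of bits.

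**Corollary 3.** *Suppose that the adversary may read the whole history, but only at $J-1$ or fewer times that it announces in advance. If $K$ is large, the minimax regret is $\Theta(\sqrt{H^2SAT\min\{J,\log\Gamma\}})$. For $J\le\log\Gamma$, this rate is attained by discarding all data at every look.*

Our lower bounds apply to every algorithm. UCB-Clone is model-based, and we do not claim the space or switching guarantees of UCB-Advantage for it. Its regret bound holds for all $S$, but we do not determine the optimal dependence on finite $B$ when $S>A^{\lfloor H/4\rfloor}$.

### 1.2 Additional Related Works

**Logarithmic Factors in Regret.** The closest upper bound is that of Zamir et al. (2026), who extend the MOSS algorithm of Audibert and Bubeck (2009) to MDPs. We take two ideas from them. One is a bonus whose logarithm depends on both the count and the variance. The other is to weight underestimates by the occupancy of an optimal policy. We control the model error as in Azar et al. (2017).

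Logarithmic factors are known to be necessary for linear contextual bandits with oblivious contexts (Li et al., 2019). Chen (2026) shows that a factor $\sqrt{\log\log\log S}$ is necessary for horizon-free stationary MDPs with a fixed initial state. Our hard MDP uses trees and waiting states as in Domingues et al. (2021).

**Adaptivity and Independent Copies.** The closest lower-bound argument that we know is that of Jin (2026) for linear bandits. There the adversary repeatedly builds an action set that hides an action correlated with the estimation error. Our adversary cannot build actions and must choose among the $S$ states of a fixed MDP. Chen and Zhang (2026) give upper bounds, with polylogarithmic factors, for RL with adversarial action sets.

Measuring adaptivity in bits comes from adaptive data analysis (Dwork et al., 2015; Russo and Zou, 2016), where $B$ bits can create a bias of order $\sqrt B$ standard deviations. Independent copies are used for robust streaming by Ben-Eliezer et al. (2020). Fresh learners at several scales are used for non-stationary RL by Wei and Luo (2021).

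## 2 Preliminaries

We use the model of Zhang, Zhou and Ji (2020). Each *triple* $x=(s,a,h)$ has a deterministic reward $r_x\in[0,1]$ and a next-state distribution $P_x$. In episode $k$ the agent sees $s_1^k$, chooses a deterministic Markov policy $\pi_k$, possibly at random, and observes its trajectory. With the usual value functions,
$$\mathrm{Regret}(T)=\sum_{k=1}^K\big(V_1^*(s_1^k)-V_1^{\pi_k}(s_1^k)\big).$$

A $B$-bit adversary has a private random seed. Between episodes it may evaluate Boolean functions of the past trajectories, at most $B$ in total. The functions, their timing and the initial states are all determined by the seed and the earlier answers. Hence, for a fixed seed, the sequence $(s_1^k)_{k\le K}$ takes at most $2^B$ values. We define
$$\mathcal R_B(T)=\inf_{\text{algorithm}}\ \sup_{\text{MDP, }B\text{-bit adversary}}\mathbb E[\mathrm{Regret}(T)].$$
The algorithm knows $S,A,H,K,B$. As in any worst-case guarantee, the adversary may depend on the MDP.

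Logarithms are natural unless a base is shown, and all implied constants are universal. We write $t^+$ and $t^-$ for positive and negative parts. We write $PV$ and $\mathrm{sd}(P,V)$ for the mean and standard deviation of $V$ under $P$.

Fix a deterministic optimal policy $\pi^*$ and let $\sigma_x=1+\mathrm{sd}(P_x,V^*_{h+1})$. Under $\pi^*$, the expected sum of the one-step variances equals the variance of the return. Therefore
$$\mathbb E^{\pi^*}\Big[\sum_{t\ge h}\sigma_{x_t}^2\ \Big|\ s_h=s\Big]\le 2H+2H^2\le4H^2.\tag{1}$$
Let $d^*(x|s)$ be the probability that $\pi^*$ visits $x$ from the initial state $s$. Put $\omega(x|s)=d^*(x|s)\sigma_x^2/(4H^2)$. Then $\omega\le d^*$ and $\sum_x\omega(x|s)\le1$.

## 3 The Hard Instance

**The Pair Game.** There are $L$ left blocks and $L$ right blocks, each side indexed by $\mathbb Z_L$. Every block contains $M\ge2$ arms, so each side has $N=LM$ arms. Arms in a set $\Theta$ are *good* and have mean $1/2+\Delta$. All other arms have mean $1/2$.

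A *pair* $z$ consists of a left arm and a right arm. Its *context* $c(z)\in\mathbb Z_L$ is the index of its right block minus the index of its left block. In each round:

1. The adversary announces a context.
2. The agent chooses a pair with that context.
3. A fair coin selects one of the two arms, and the agent sees this arm and its Bernoulli outcome.

The round is a *miss* if some pair with the announced context has two good arms but the chosen pair does not.

Pairs prevent the agent from reusing its discoveries. Every arm is available in every context, so a search must cover all arms. However, good arms found earlier are unlikely to form a pair in a new context.

The game has $J$ phases of $\tau$ rounds each, and we assume
$$\Delta\le1/4,\qquad \tau\Delta^2\le N/100.\tag{2}$$

**The Adversary.** If $J=1$, take $L=1$ and let $\Theta$ be one uniformly random pair.

If $J\ge2$, take $L=128^J$ and $R=2^{J+4}$. Before play, draw independent uniform pairs $z_{j,i}$ and independent uniform numbers $U_{j,i}\in[0,1]$, for $j\le J$ and $i\le2^J$. We call these pairs *candidates*, and let $\Theta$ be the set of all their arms.

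For a history $\mathcal H$ in which the arms of $z$ have produced $n_1$ ones and $n_0$ zeros, let
$$\Lambda_z(\mathcal H)=(1+2\Delta)^{n_1}(1-2\Delta)^{n_0}.$$
At the start of phase $j$, the candidate $z=z_{j,i}$ is *accepted* if
$$\Lambda_z\ge1/R\qquad\text{and}\qquad U_{j,i}\le1/(R\Lambda_z).\tag{3}$$
The adversary announces the context of the first accepted candidate throughout the phase. If none is accepted, it uses $z_{j,1}$. Finding the index takes $J$ questions, and none in the first phase. The total is $J(J-1)$.

**Description of the MDP.** Put
$$d=\lfloor H/4\rfloor,\qquad W=\min\{S-2,A^d\},\qquad C=\Big\lfloor\frac{S-2}W\Big\rfloor,\qquad J_0=\max\Big\{1,\Big\lfloor\frac{\log_2W}{14}\Big\rfloor\Big\}.$$
Since $W\ge\Gamma^{1/8}$, we have $J_0=\Omega(\log\Gamma)$. Also $J_0\le\log S$. For $J\le J_0$ we have $L^2\le W$ and $2L\le W$.

For $\ell\le A^d$, an *$\ell$-selector* is a tree with $\ell$ leaves, all at depth $d$, and at most $A$ children per node. Actions move deterministically to children, and every child can be chosen. One copy of the game is built as follows.

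- *Steps $1,\dots,d$.* Each context $c$ is an initial state and the root of its own $L$-selector. Instead of entering leaf $l$, the agent moves to left block $l$ or to right block $l+c$, each with probability $1/2$.
- *Steps $d+1,\dots,2d$.* Each block is the root of a $\lfloor W/(2L)\rfloor$-selector. Each leaf is the first state of a *lane*.
- *Steps $2d+1,\dots,3d$.* A lane is a path of $d$ states. In each of its first $d-1$ states, one action moves along the lane and the others are arms. In its last state, all actions are arms.

An arm leads to an absorbing state *win* with probability equal to its mean, and otherwise to an absorbing state *lose*. The reward is $1$ in *win* at steps $h>3d$ and is zero everywhere else.

A copy uses at most $W$ states at each step, apart from *win* and *lose*. The MDP consists of $C$ copies that share these two states. Any remaining states are never visited. We have $M=\lfloor W/(2L)\rfloor\,(d(A-1)+1)\ge2$, and
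$$WAH/64\le N\le WAH,\qquad S/(4W)\le C\le S/W.\tag{4}$$

Given a context, a policy determines a pair with that context, and every such pair arises from some policy. The value of the policy is $H-3d$ times the average of the two means. Its trajectory is determined by the coin and the outcome, and it reveals the pulled arm and the outcome. So an episode is exactly one round of the game, and a miss costs at least $H\Delta/8$.

## 4 The UCB-Clone Algorithm

**Clones and Periods.** A *clone* of a triple is a copy of it with its own samples. The algorithm treats clones as separate actions, and each sample goes only to the clone that was played. A triple is underestimated only if all of its clones are.

Informally, suppose that we start with $m$ clones of each triple and add one every $K/m$ episodes. Locating a triple whose clones are all unlucky takes about $m$ bits, and the discovery lasts for $O(1)$ periods. So $B$ bits spoil a fraction $O(B/m^2)$ of the episodes. The clones cost a factor $\sqrt m$ in regret, and $m=\sqrt B$ gives $B^{1/4}$.

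**Scales.** The adversary could instead spend its bits on a few very large underestimates. To prevent this, we keep more clones at coarser accuracies. Given an integer $1\le m\le\iota$, define
$$\eta=\sqrt{\frac{SAm}{HK}},\qquad \eta_i=3^i\eta,\qquad m_i=2^im\qquad(0\le i\le I),$$
where $I$ is the least index with $m_I\ge\iota$. Then $m_I\le2\iota$ and $3^I\le4\iota^2$. A clone of scale $i$ uses the bonus
$$b_i(\sigma,n)=\frac{\sigma}{\sqrt n}\,\log\frac1{n\eta_i^2\sigma^2}.$$
This bonus is negative for large $n$, so a coarse clone soon stops attracting visits.

**Probes.** In rare episodes the algorithm acts at random and adds clones to the triples it visits. This is needed only to replace $\log S$ by $H\log A$.

**Description of the Algorithm.** Let $\kappa=1/(3^IH)$ and $\Xi=c_1SH\iota^2/\kappa$, where $c_1$ is a sufficiently large universal constant. If $K<2SA\iota$, the algorithm plays arbitrarily. Otherwise, for each scale $i$, it divides the episodes into $m_i$ consecutive nonempty *periods* of length at most $2K/m_i$.

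> **Algorithm 1: UCB-Clone$(m)$**
>
> For every triple and every scale $i$, create $m_i$ *regular* clones. Then, in each episode:
>
> 1. For every scale at which a period begins, create one more regular clone of every triple.
> 2. Set $V_{H+1}=0$. For $h=H,\dots,1$, consider each clone $y$ of each $x=(s,a,h)$. Let it have scale $i$, sample count $n$ and empirical distribution $\hat P$. If $n=0$, set $Q(y)=H$. Otherwise let $Q(y)$ be the projection onto $[0,H]$ of
> $$r_x+\hat PV_{h+1}+b_i\big(1+\mathrm{sd}(\hat P,V_{h+1}),n\big)+\Xi/n.$$
> Let $V_h(s)$ be the largest $Q(y)$ among the clones at $(s,h)$.
> 3. Observe the initial state. With probability $\rho=SA/K$, run a *probe*: play a uniformly random policy, discard the samples, and create one *extra* clone of every visited triple at every scale.
> 4. Otherwise, at each step play a clone of largest $Q$, and give it the observed next state.

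## 5 The Analysis (Proof of Theorem 1)

We prove the following two bounds.

**Proposition 4.** *Let $1\le J\le J_0$ and $K\ge SAHJ$. For every algorithm there are an MDP and a deterministic adversary such that $\mathrm{Regret}(T)=\Omega(\sqrt{H^2SATJ})$ with probability at least $1/256$. The adversary asks at most $CJ(J-1)$ questions, at $J-1$ fixed times.*

**Proposition 5.** *Let $m=\lceil\min\{\sqrt{B+1},\log S,H\log A\}\rceil$. For every $K$, every MDP and every $B$-bit adversary, UCB-Clone$(m)$ satisfies*
$$\mathbb E[\mathrm{Regret}(T)]=O\big(\sqrt{H^2SATm}+S^2AH^3\iota^6\big).$$

For large $K$, the first term in Proposition 5 dominates. This gives the upper bound in Theorem 1. If $S\le A^d$, then $C=1$. Taking $J=\min\{J_0,\lfloor\sqrt{B+1}\rfloor\}$ ensures $J(J-1)\le B$, so Proposition 4 gives the lower bound.

### 5.1 Imitating a Change of the MDP

We start with a single phase, using the argument of Auer et al. (2002). For $\Delta\le1/4$, the divergence $\mathrm{kl}(\frac12,\frac12+\Delta)=-\frac12\log(1-4\Delta^2)$ is at most $3\Delta^2$.

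**Lemma 6.** *Assume (2), and fix an agent and a set $\Theta_0$ of arms. Draw a uniform pair $z$ and play $\tau$ rounds in context $c(z)$ with good set $\Theta_0\cup z$. The expected fraction of rounds in which the agent chooses $z$ is at most $3/8$.*

*Proof.* Condition on $c(z)$. Then $z$ is uniform among $LM^2\ge4$ pairs, and each arm belongs to $z$ with probability $1/N$. Let $P_0$ and $P_z$ be the laws of play with good sets $\Theta_0$ and $\Theta_0\cup z$.

Under $P_0$, the expected fraction, averaged over $z$, is at most $1/4$. By the chain rule, $\mathrm{KL}(P_0\|P_z)$ is at most $3\Delta^2$ times the expected number of pulls of the arms of $z$ under $P_0$. Its average over $z$ is therefore at most $3\Delta^2\tau/N\le0.03$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $\sqrt{0.015}<1/8$. ∎

The next lemma shows that every phase is as hard as the first, up to a constant factor.

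**Lemma 7.** *Assume (2). Against the adversary of Section 3, every agent has at least $\tau/64$ expected misses in each phase.*

*Proof.* For $J=1$, apply Lemma 6 with $\Theta_0=\emptyset$. Now let $J\ge2$. By fixing its seed, we may assume that the agent is deterministic.

Fix a phase $j$ and an index $i$, and write $z=z_{j,i}$. Let $\xi$ consist of all the other candidates and their numbers $U$. Let $\Theta_0$ be the set of arms of those candidates, and let $\mathcal H$ be the history before phase $j$.

*Change of measure.* Let $\mathbb P$ be the true law of $(\xi,z,\mathcal H)$. Let $\mathbb Q$ be its law when the first $j-1$ phases are played with good set $\Theta_0$. The adversary's rule in those phases does not refer to $z$. So under $\mathbb Q$, the pair $z$ is uniform and independent of $(\xi,\mathcal H)$. For the same reason,
$$\mathbb P(\mathcal H\mid\xi,z)=\Lambda_z(\mathcal H)\,\mathbb Q(\mathcal H\mid\xi,z)\qquad\text{whenever }z\cap\Theta_0=\emptyset.\tag{5}$$

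Consider three events.

- $E_1$: neither block of $z$ meets $\Theta_0$, and no pair of arms from $\Theta_0$ has context $c(z)$.
- $E_2$: no candidate $z_{j,i'}$ with $i'<i$ is accepted.
- $E_3$: $\Lambda_z(\mathcal H)\ge1/R$.

Let $E$ be their intersection. On $E_1$, the only pair in context $c(z)$ with two good arms is $z$.

Let $w=w(\xi,z,\mathcal H)$ be the expected fraction of phase $j$ in which the agent chooses $z$, if it continues from $\mathcal H$ in context $c(z)$ with good set $\Theta_0\cup z$. Let $X_i$ be the number of misses in phase $j$ if $z$ is the first accepted candidate, and zero otherwise. Integrating over $U_{j,i}$ in (3) and then using (5), we get
$$\mathbb E X_i\ \ge\ \tau\,\mathbb E_{\mathbb P}\Big[\frac{\mathbb I[E](1-w)}{R\Lambda_z}\Big]=\frac\tau R\,\mathbb E_{\mathbb Q}\big[\mathbb I[E](1-w)\big].\tag{6}$$
Lemma 6, applied conditionally on $(\xi,\mathcal H)$, gives $\mathbb E_{\mathbb Q}w\le3/8$. We now show that each of the three events fails with $\mathbb Q$-probability at most $1/8$.

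*The event $E_1$.* The set $\Theta_0$ has at most $J2^J$ arms on each side. Hence
$$\mathbb Q(E_1^c)\le(2J2^J+J^24^J)/128^J\le1/8.$$

*The event $E_2$.* Fix $z'=z_{j,i'}$ with $i'<i$. It shares an arm with another candidate in $\xi$ with probability at most $2J2^J/N$. Otherwise, given $\xi$, the quantity $1/\Lambda_{z'}$ is the likelihood ratio of good set $\Theta_0\setminus z'$ against good set $\Theta_0$. It therefore has conditional mean one, and $z'$ is accepted with conditional probability at most $1/R$. Thus
$$\mathbb Q(E_2^c)\le2^J\Big(\frac1R+\frac{2J2^J}{128^J}\Big)\le\frac18.$$

*The event $E_3$.* Condition on $(\xi,z)$ with $z\cap\Theta_0=\emptyset$. Under $\mathbb Q$, the ratio $\Lambda_z$ has mean one. The mean of $\log(1/\Lambda_z)$ is at most $3\Delta^2$ times the expected number of pulls of the arms of $z$. By independence, the unconditional expected number of such pulls is $(j-1)\tau/N$. Since $(\log(1/\Lambda))^+\le\log(1/\Lambda)+\Lambda/e$, Markov's inequality gives
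$$\mathbb Q(E_1\cap E_3^c)\le\frac{0.03J+1/e}{(J+4)\log2}\le\frac18.$$
This bound on failure within $E_1$ is all we need.

The right side of (6) is therefore at least $\frac\tau R(1-\frac38-\frac38)=\frac\tau{4R}$. Summing over the $2^J$ indices gives $\tau/64$. ∎

*Proof of Proposition 4.* Set $\tau=\lfloor K/(JC)\rfloor$ and $\Delta=\frac1{10}\sqrt{N/\tau}$. By (4) we have $\tau\ge WAH\ge N$, so (2) holds. Moreover,
$$JC\tau\ge K/2,\qquad \Delta\ge\frac1{160}\sqrt{SAHJ/K}.$$

Run an independent adversary in each copy. In each phase, select the $C$ contexts at the start and present each for $\tau$ episodes. Leftover episodes start from a fixed state.

From the viewpoint of one copy, play in the other copies is part of the agent's internal randomness. By Lemma 7, the expected number of misses is at least $JC\tau/64\ge K/128$. Fix candidates and numbers $U$ for which this remains true. This fixes an MDP and a deterministic adversary.

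There are at most $K$ misses, so with probability at least $1/256$ there are at least $K/256$. Each costs at least $H\Delta/8$, and every episode has nonnegative regret. The claim follows. ∎

### 5.2 Regret Analysis with Clones

We now prove Proposition 5. We may assume $K\ge2SA\iota$, since otherwise the regret is at most $2SAH\iota$. Fix the adversary's seed.

Give every clone that might be created its own table of independent samples from $P_x$, to be read in order. Probes use separate randomness. For a scale-$i$ clone $y$ of $x=(s,a,h)$, let $\hat P_{y,n}$ be the empirical distribution of its first $n$ entries, and put
$$\epsilon_y(n)=(\hat P_{y,n}-P_x)V^*_{h+1}+b_i(\sigma_x,n).$$
The clone is *sound* at count $n$ if $n=0$ or
$$\epsilon_y(n)+H\iota/n\ge-c_2\eta_i\sigma_x^2,$$
where $c_2$ is a sufficiently large universal constant. It is *faulty* if it is unsound at some count $n\le K$. Being faulty depends only on the clone's own table.

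**Lemma 8.** *A scale-$i$ clone is faulty with probability at most $e^{-4}$, and $\mathbb E\sum_{n=1}^K\epsilon_y(n)^+=O(1/\eta_i+H\iota)$.*

Let $\chi_i^k(x)$ indicate that, when episode $k$ is planned, no existing scale-$i$ clone of $x$ is sound at its current count. The weighted fraction of episodes spoiled at scale $i$ is
$$F_i=\frac1K\,\mathbb E\sum_{k=1}^K\sum_x\omega(x|s_1^k)\,\chi_i^k(x).$$

**Lemma 9.** *Against any adversary,*
$$\mathbb E[\mathrm{Regret}(T)]=O\Big(\eta H^2K\Big(1+\sum_{i<I}3^iF_i\Big)+\frac{SAHm}\eta+S^2AH^3\iota^6\Big).$$

Both lemmas are proved in Appendix B. The adversary enters the bound only through $F_i$, which we now control.

**Lemma 10.** *Against a $B$-bit adversary, $F_i\le6(B+1)/m_i^2$.*

*Proof.* Write $\mu=m_i$. For $l\le2\mu$, let $\beta_{x,l}$ indicate that the $l$-th regular scale-$i$ clone of $x$ is faulty. Let $f_x=\prod_{l\le\mu}\beta_{x,l}$. For each period $j\le\mu$, put
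$$a_j(x)=\frac{\mu}{2K}\sum_{k\in\text{period }j}\omega(x|s_1^k),\qquad \alpha_x=\min\Big\{1,\sum_{j\le\mu}a_j(x)\Big\}.$$
Then $\sum_xa_j(x)\le1$ and $\sum_x\alpha_x\le\mu$. During period $j$ there are $\mu+j$ regular clones of each triple at this scale, so
$$F_i\le\frac2\mu\,\mathbb E\sum_x\sum_{j\le\mu}a_j(x)\prod_{l\le\mu+j}\beta_{x,l}.\tag{7}$$

*Each discovery is short-lived.* Let $t_x$ be the first $t$ with $\sum_{j\le t}a_j(x)\ge1$, or $\infty$ if there is none. The terms with $j\le t_x$ in the inner sum of (7) add up to at most $2\alpha_xf_x$.

The event $\{t_x=t,\ f_x=1\}$ is determined without the tables of regular scale-$i$ clones numbered above $\mu+t$, because those clones do not exist until period $t$ has ended. It is therefore independent of those tables. Since $a_j(x)\le1$, the terms with $j>t_x$ have expected sum at most
$$\Pr[t_x<\infty,\ f_x=1]\sum_{l\ge1}e^{-4l}\le\mathbb E[\alpha_xf_x].$$
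Hence $F_i\le\frac6\mu\,\mathbb E\sum_x\alpha_xf_x$.

*Each discovery is expensive.* The variables $f_x$ are independent and have means at most $e^{-4\mu}$. Consider a fixed vector $\alpha$ with entries in $[0,1]$ and sum at most $\mu$. Convexity gives $e^{\mu\alpha_x}-1\le\alpha_xe^\mu$, so
$$\mathbb E\exp\Big(\mu\sum_x\alpha_xf_x\Big)\le\prod_x\big(1+\alpha_xe^{-3\mu}\big)\le\exp(\mu e^{-3\mu})\le e.$$
The actual vector $\alpha$ is a function of the initial states, so it takes at most $2^B$ values. Summing over these values and applying Jensen's inequality gives $\mathbb E\sum_x\alpha_xf_x\le(B+1)/\mu$. ∎

**Lemma 11.** *Against any adversary, $F_i\le\min\{S,\,2HA^H\}\,e^{-4m_i}$.*

*Proof.* With $f_x$ as above, we have
$$\sum_x\omega(x|s_1^k)\chi_i^k(x)\le\sum_s\sum_x\omega(x|s)f_x.$$
The right side has mean at most $Se^{-4m_i}$.

For the other bound, condition on the past and on $s_1^k$, which determines $\chi_i^k(x)$. Episode $k$ is a probe that visits $x$ with conditional probability at least $\rho A^{-H}d^*(x|s_1^k)$. Since $\omega\le d^*$,
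$$F_i\le\frac{A^H}{\rho K}\sum_x\mathbb E\sum_{k:\ \text{probe visiting }x}\chi_i^k(x).$$
At the $(l+1)$-th probe visiting $x$, the indicator can be one only if the first $m_i$ regular clones and the first $l$ extra clones are all faulty. So each expectation is at most $\sum_{l\ge0}e^{-4(m_i+l)}\le2e^{-4m_i}$. There are $SAH$ triples, and $\rho K=SA$. ∎

*Proof of Proposition 5.* If $m\ge\sqrt{B+1}$, Lemma 10 gives $F_i\le6\cdot4^{-i}$. Otherwise $m\ge\log S$ or $m\ge H\log A$. As $HA^H\le A^{2H}$, Lemma 11 then gives $F_i\le2e^{-2m_i}\le2\cdot4^{-i}$. In every case $\sum_i3^iF_i=O(1)$. Substituting $\eta=\sqrt{SAm/(HK)}$ into Lemma 9 completes the proof. ∎

# Appendices

## A Basic Lemmas

**Lemma 12** (Maximal Bernstein inequality; see Freedman, 1975). *Let $X_1,X_2,\dots$ be independent and centered, with $|X_l|\le c$ and variance at most $v$. For every integer $\nu\ge1$ and every $t>0$,*
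$$\Pr\Big[\max_{n\le \nu}|X_1+\dots+X_n|>\sqrt{2\nu vt}+ct\Big]\le2e^{-t}.$$

**Lemma 13.** *Let $x=(s,a,h)$, $P=P_x$ and $1\le n\le K$. Suppose that a distribution $\hat P$ satisfies*
$$|\hat P(s')-P(s')|\le\sqrt{2P(s')\iota/n}+\iota/n\quad\text{for all }s'.\tag{8}$$
*Then for every scale $i$ and every $V\in[0,H]^S$, with $D=V-V^*_{h+1}$,*
$$|(\hat P-P)D|+\big|b_i(1+\mathrm{sd}(\hat P,V),n)-b_i(\sigma_x,n)\big|\le\kappa P|D|+\frac{\Xi}{2n}.$$

*Proof.* By (8) and the AM–GM inequality,
$$|(\hat P-P)D|\le\frac\kappa2P|D|+\frac{2SH\iota}{\kappa n}.$$

For the bonus, use $|\sqrt{\hat p}-\sqrt p|\le|\hat p-p|/\sqrt p$ when $p\ge\iota/n$, and $|\sqrt{\hat p}-\sqrt p|\le\sqrt{|\hat p-p|}$ otherwise. With (8), this gives $\|\sqrt{\hat P}-\sqrt P\|_2\le3\sqrt{S\iota/n}$.

We have $\mathrm{sd}(P,V)=\min_{t\in[0,H]}\|\sqrt P\,(V-t)\|_2$, where the product is entrywise. Also $\mathrm{sd}(P,\cdot)$ is a seminorm. Hence
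$$|\mathrm{sd}(\hat P,V)-\mathrm{sd}(P,V^*_{h+1})|\le3H\sqrt{S\iota/n}+\sqrt{HP|D|}.$$

Since $(HK)^{-1/2}\le\eta_i\le4\iota^2$, for $1\le\sigma\le2H$ we have
$$|\partial_\sigma b_i(\sigma,n)|\le\frac{|\log(n\eta_i^2\sigma^2)|+2}{\sqrt n}=O(\iota/\sqrt n).$$
By AM–GM again, the two bonuses differ by at most $\frac\kappa2P|D|+O(SH\iota^2/(\kappa n))$. The claim follows for sufficiently large $c_1$. ∎

## B Missing Proofs in the Regret Analysis

### B.1 Proof of Lemma 8

Write $\sigma=\sigma_x$, $e_n=(\hat P_{y,n}-P_x)V^*_{h+1}$ and $u_n=\eta_i\sigma\sqrt n$. Then
$$b_i(\sigma,n)=\frac{2\sigma}{\sqrt n}\log\frac1{u_n},\qquad \eta_i\sigma^2=\frac{\sigma u_n}{\sqrt n}.$$
Let $\nu$ be a power of two and let $t>0$. By Lemma 12 and $2\sqrt t\le t+1$, with probability at least $1-2e^{-t}$,
$$|e_n|\le\frac{\sigma(t+1)}{\sqrt n}+\frac{Ht}n\qquad\text{for all }\nu\le n<2\nu.\tag{9}$$

*The probability of a fault.* Let $\phi(u)=2\log(1/u)+c_2u$ and $t_\nu=\min\{\iota,\phi(u_\nu)-2\}$, which is positive for $c_2>2$. For $\nu\le n<2\nu$ we have $\phi(u_n)\ge\phi(u_\nu)-\log2\ge t_\nu+1$. So (9) with $t=t_\nu$ implies that the clone is sound at all these counts.

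Summing over the powers of two $\nu\le K$, the probability of a fault is at most
$$2(1+\log_2K)e^{-\iota}+\frac{2e^2}{c_2^2}\sum_\nu(c_2u_\nu)^2e^{-c_2u_\nu}.$$
The numbers $c_2u_\nu$ form a geometric sequence with ratio $\sqrt2$, so the last sum is bounded by a universal constant. The total is at most $e^{-4}$ for sufficiently large $c_2$.

*The positive parts.* For each $n$, let $t_n\ge0$ be the least $t$ for which the inequality in (9) holds at $n$. Then $\Pr[t_n>t]\le2e^{-t}$, and
$$\mathbb E\,\epsilon_y(n)^+\le\frac{\sigma}{\sqrt n}\,\mathbb E(t_n+1-2\log u_n)^++\frac{2H}n\le\frac{\sigma}{\sqrt n}\psi(u_n)+\frac{2H}n,$$
where $\psi(u)=\int_0^\infty\min\{1,2e^{1-t}u^{-2}\}\,dt$.

The function $\psi$ is decreasing. It is $O(\log(e/u))$ for $u\le1$ and $O(u^{-2})$ for $u\ge1$. Comparing the sum with an integral gives
$$\sum_{n\ge1}\frac\sigma{\sqrt n}\psi(\eta_i\sigma\sqrt n)\le\frac2{\eta_i}\int_0^\infty\psi(u)\,du=O(1/\eta_i).$$
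Finally, $\sum_{n\le K}2H/n=O(H\iota)$. ∎

### B.2 Proof of Lemma 9

**The Good Event.** Let $\mathcal E_k$ be the event that, when episode $k$ is planned, every sampled clone satisfies (8) and $\chi_I^k(x)=0$ for all $x$. There are at most $3SAHK^2$ potential clones. By Lemmas 12 and 8,
$$\Pr[\mathcal E_k^c]\le6S^2AHK^3e^{-\iota}+SAHe^{-4\iota}\le1/K.$$
Episodes outside the good event therefore contribute at most $H$ to the expected regret. Probes contribute at most $\rho KH=SAH$.

**One Episode.** Fix $k$ and assume $\mathcal E_k$. Let $D_h=V_h-V_h^*$. Define $g_y(0)=H$ and $g_y(n)=\epsilon_y(n)^++2\Xi/n$ for $n\ge1$. Write $g_y$ for the value at the current count.

For a scale-$i$ clone $y$ of $x=(s,a,h)$, we claim that
$$Q(y)-Q^*(x)\le P_xD_{h+1}+\kappa P_x|D_{h+1}|+g_y,\tag{10}$$
and that, if $y$ is currently sound,
$$Q(y)-Q^*(x)\ge-(1+\kappa)P_xD_{h+1}^--c_2\eta_i\sigma_x^2.\tag{11}$$

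Suppose first that $n\ge1$. By Lemma 13, the value before projection, minus $Q^*(x)$, lies within $\kappa P_x|D_{h+1}|+\Xi/(2n)$ of
$$P_xD_{h+1}+\epsilon_y(n)+\Xi/n.$$
Since $\Xi/2\ge H\iota$, both inequalities hold before projection. Projecting down to $H$ preserves them, because $Q^*(x)\le H$. Projecting up to $0$ also preserves them, because $-Q^*(x)\le P_xD_{h+1}$. The same two facts cover $n=0$.

For each $x$, consider the smallest scale that has a sound clone, which exists on $\mathcal E_k$. Its parameter is at most
$$\eta_0+\sum_{i<I}\eta_{i+1}\chi_i^k(x),$$
and it is also at most $\eta_I$. Apply (11) to such a clone of the optimal action and iterate along $\pi^*$. Using $(1+\kappa)^H\le e$ and (1), we obtain
$$D_1^-(s_1^k)=O\Big(\eta H^2\Big(1+\sum_{i<I}3^i\sum_x\omega(x|s_1^k)\chi_i^k(x)\Big)\Big),\qquad \max_{h,s}D_h^-(s)=O(\eta_IH^2).\tag{12}$$

Let $\pi$ be the greedy policy, and let $y_h$ be the clone it plays at step $h$. Put $G_k=\mathbb E^\pi\sum_hg_{y_h}$, for an episode starting from $s_1^k$. We have $D_h(s_h)\le Q(y_h)-Q^*(x_h)$. Iterating (10) therefore gives $\mathbb E^\pi D_h^+(s_h)\le eG_k$ for every $h$.

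Using (10) once more and telescoping,
$$\begin{aligned}
V_1^*(s_1^k)-V_1^\pi(s_1^k)&=\mathbb E^\pi\sum_h\big(Q(y_h)-Q^*(x_h)-D_h(s_h)\big)\\
&\le D_1^-(s_1^k)+G_k+\kappa\,\mathbb E^\pi\sum_h|D_{h+1}(s_{h+1})|\\
&\le D_1^-(s_1^k)+(1+e)G_k+O(\eta H^2).
\end{aligned}\tag{13}$$
The last step uses (12) and $\kappa H\eta_I=\eta$.

**Putting Everything Together.** The quantity $G_k$ is defined and nonnegative on every history. The greedy policy is played with probability $1-\rho\ge1/2$, and each clone is played at most once at each count. Thus
$$\mathbb E\sum_kG_k\le2\,\mathbb E\sum_{y\text{ created}}\ \sum_{n=0}^{K}g_y(n).$$

Whether a clone is created is independent of its own table. The expected number of scale-$i$ clones is $(2m_i+1)SAH$. By Lemma 8,
$$\mathbb E\sum_kG_k=O\Big(SAH\sum_{i\le I}m_i\Big(\frac1{\eta_i}+\Xi\iota\Big)\Big)=O\Big(\frac{SAHm}\eta+S^2AH^3\iota^6\Big).$$
Here we used $m_i/\eta_i=(2/3)^im/\eta$, $\sum_im_i\le4\iota$ and $\Xi=O(SH^2\iota^4)$. Summing (13) over $k$ and applying (12) proves the lemma. ∎

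## C Other Results

### C.1 The Fully Adaptive Adversary

*Proof of Theorem 2.* For $B=\infty$, Proposition 5 uses $m=\lceil\log\Gamma\rceil$, and its first term dominates when $K$ is large. For the lower bound, apply Proposition 4 with $J=J_0=\Omega(\log\Gamma)$. This only requires $K\ge SAH\log S$. ∎

### C.2 Announced Looks

*Proof of Corollary 3.* The lower bound is Proposition 4 with $\min\{J,J_0\}$ phases. If $J>\log\Gamma$, the upper bound follows from Theorem 2.

Otherwise, let the announced times divide the episodes into intervals of lengths $K_1,K_2,\dots$, and run a fresh instance of UCB-Clone$(1)$ in each interval. Conditionally on the history at the start of an interval, the adversary is oblivious within it. Proposition 5 with $B=0$ and the Cauchy–Schwarz inequality bound the expected regret by
$$O\Big(\sum_j\sqrt{H^3SAK_j}+JS^2AH^3\iota^6\Big)=O\big(\sqrt{H^2SATJ}\big),$$
since $J\le\iota$ and $K$ is large. ∎
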